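# How Long Can a Tug of War Last? The Price of Drawing Targets in Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ players in a Tug-of-War game, each raising its action in $[0,B]$ at a rate equal to the shortfall of its reward from a target. In the Tug-of-Peace algorithm of Chandak, Bistritz and Bambos, every player first draws its target privately from an interval of length $\delta$, a step introduced to exclude degenerate equilibria. We ask what this draw does to the convergence time. We prove that it bounds the time needed to approach the minimal equilibrium uniformly over all feasible Tug-of-War games. At fixed accuracy and confidence, the worst case is
$$\Theta\!\left(\frac{B}{\delta}\cdot\frac{N^{3/2}}{\log N}\right).$$
No other independent draws achieve a better order, whereas a single shared random number gives $\Theta(NB/\delta)$. Linearization does not detect this gap, since the expected relaxation time at the equilibrium is at most $NB/\delta$ under uniform private draws too. Both bounds for these draws carry over to the noisy algorithm with polynomially small stepsizes.

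## I. INTRODUCTION

Devices that share a network often meet their requirements at each other's expense. A transmitter that raises its power forces its neighbors to raise theirs, and a sensor that sleeps longer relays fewer packets for the rest. An operator who deploys a distributed protocol wants to know how long this escalation will last, and usually has to answer without knowing the reward functions.

Chandak, Bistritz and Bambos [1] model such conflicts as *Tug-of-War (ToW) games*. In their *Tug-of-Peace (ToP)* algorithm, each player starts at zero and moves in proportion to the gap between its target and its observed reward. With high probability, play converges to the smallest action profile that meets all the targets. Their bound on the convergence time is $\mathcal O(\log(1/\epsilon))$, with a constant that depends on the unknown game.

Before play begins, each player raises its Quality of Service (QoS) requirement by a private uniform number in $[0,\delta]$. In [1] this serves only to make the equilibrium stable almost surely. We ask a quantitative question:

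> Does this draw bound the duration of every tug of war, and is anything lost because the players draw separately?

Both answers are yes. The table gives the worst-case time over ToW games, at fixed accuracy and confidence and in units of $B/\delta$.

| Targets | Worst-case time |
|---|---|
| Deterministic | unbounded |
| Independent and uniform, as in [1] | $\Theta(N^{3/2}/\log N)$ |
| Independent, with any laws | $\Omega(N^{3/2}/\log N)$ |
| One shared uniform number | $\Theta(N)$ |

The first and last rows are elementary, and the middle rows are our main result. One might expect order $N$ there as well, up to logarithms. The players travel a total distance of at most $NB$, and a random target is unlikely to sit just above any fixed obstacle. A game can, however, select its obstacles according to the realized targets. Our lower bound does so while every reward remains decreasing in the other players' actions.

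### A. Related Work

The closest work is [1], from which we take the model and the algorithm. Classical analyses of power control [2], [3] use linearity or scalability of the interference, which makes the equilibrium unique. A ToW game may have many equilibria, and its trajectory may pass through many bottlenecks before reaching the first one.

The theory of cooperative systems [4] and of their stochastic approximations [5] gives asymptotic guarantees. Finite-time bounds for stochastic approximation typically depend on the local stability of the equilibrium [6], or on a property such as nonexpansiveness [7]. Neither is controlled in a general ToW game. We know of no earlier work that determines the worst-case convergence time of cooperative dynamics under independent random forcing.

Our question is an instance of smoothed analysis [8], with the perturbation supplied by the algorithm. For general Lipschitz maps, Attias et al. [9] show that the smoothed complexity of finding a fixed point is exponential in the dimension. For deterministic mean-payoff games, Loff and Skomra [10] obtain polynomial bounds. Like them, we compare the law of the perturbation with its translates.

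Several ingredients are borrowed. Bounding time by distance traveled is the continuous version of bounding a monotone iteration by the height of its lattice. Our hard games are smooth versions of general threshold models [11]. Their random teams are the terms of Talagrand's random monotone formula [12], whose sensitivity to perturbations of order $N^{-1/2}$ was studied by Mossel and O'Donnell [13]. The new step is to make order $N/\log N$ such formulas delay a single trajectory one after another. Proposition 2 is analogous to Wegner's estimate for random operators [14].

### B. Notation

Vector inequalities are coordinatewise, $[y,z]$ is an order interval, and $\mathbf 1$ is the all-one vector. We write $a_+=\max(a,0)$, and $\Pi$ for the Euclidean projection onto the action space. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants.

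## II. PROBLEM FORMULATION

The players are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Action profiles lie in $\mathcal X=\prod_n[0,B_n]$, and $B=\max_nB_n$.

**Definition 1** ([1]). A **ToW game** is a continuously differentiable map $u:\mathcal X\to[0,\infty)^N$ such that $u_n(x)=0$ whenever $x_n=0$, and $\partial u_n/\partial x_i<0$ in the interior of $\mathcal X$ for all $i\ne n$.

Our upper bounds use only $\partial u_n/\partial x_i\le0$. They therefore also cover every fixed feasible configuration of the Meta-ToW games of [1]. We write $L$ for the Lipschitz constant of $u$ in the norm $\|\cdot\|_\infty$.

Let $\lambda\ge0$ be the QoS vector and let $\delta>0$. We keep the feasibility assumption of [1].

**Assumption 1.** Some interior point $x^\circ$ of $\mathcal X$ satisfies $u(x^\circ)\ge\lambda+\delta\mathbf 1$.

The target vector $\bar\lambda$ is a random point of $\Lambda=[\lambda,\lambda+\delta\mathbf 1]$. The draw is **private** if its coordinates are independent, and it is the **uniform private draw** if $\bar\lambda$ is uniform on $\Lambda$. The **shared draw** is $\bar\lambda=\lambda+\delta U\mathbf 1$, with $U$ uniform on $[0,1]$. The game may depend on the law of $\bar\lambda$, but not on its value.

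The ToP iterates start at $X(0)=0$ and follow
$$X(t+1)=\Pi\big(X(t)+\eta(t)\,[\bar\lambda-u(X(t))-M(t)]\big),\tag{1}$$
where $\eta(t)>0$ is the stepsize and $M(t)$ is observation noise. In one version of the algorithm, everyone resets to zero when some player reaches its upper boundary. The fully distributed version has no resets. Our results apply to both.

**Assumption 2.** $M(t)$ is a martingale difference sequence with $\|M(t)\|_\infty\le\widehat M$.

We measure time by the usual clock $s_t=\sum_{i<t}\eta(i)$. The mean dynamics for a target $\mu\in\Lambda$ are
$$\dot x=\mu-u(x),\qquad x(0)=0.\tag{2}$$
By Lemma 1 below, the solution $x(s;\mu)$ increases to the minimal equilibrium $x_*(\mu)$.

**Definition 2.** The **settling time** is
$$T_\epsilon(\mu)=\inf\{s\ge0:\ \|x_*(\mu)-x(s;\mu)\|_1\le\epsilon NB\}.$$

From this time on, the average player is within $\epsilon B$ of its final action. To obtain a Euclidean ball of radius $r$, take $\epsilon=r/(NB)$. We omit the argument $\mu$ when $\mu=\bar\lambda$.

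## III. TUG-OF-PEACE WITH PRIVATE AND SHARED DRAWS

### A. Private Draws

We first explain why a draw helps. If at some instant all players move slowly, they have already passed the minimal equilibrium of slightly lower targets. Slightly lower targets have almost the same law as the true ones, so little distance can remain on average. For independent draws, the admissible decrease is of order $\delta/\sqrt N$ per player, which leads to time $N^{3/2}$. Lowering the targets by random amounts saves a further logarithm.

**Theorem 1.** *Suppose Assumption 1 holds, the draw is uniform private, and $\epsilon,p\in(0,1/2]$. With probability at least $1-p$,*
$$T_\epsilon\le C\,\frac B\delta\,N^{3/2}\,\frac{\log(1/(\epsilon p))}{p}.$$
*If $\epsilon p\ge N^{-1/6}$, then $N^{3/2}$ can be replaced by $N^{3/2}/\log N$.*

The bound involves no derivative of the rewards. The next theorem shows that its dependence on $N$ is exact for fixed $\epsilon\le1/6$ and fixed $p$, and that changing the players' laws cannot improve it.

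**Theorem 2.** *There are absolute constants $c,L_0,N_0>0$ with the following property. Let $N\ge N_0$, $B,\delta>0$ and $\lambda=\delta\mathbf 1$. For every private draw there is a $C^\infty$ ToW game on $[0,B]^N$, satisfying Assumption 1 and $L\le L_0\delta/B$, such that with probability at least $0.99$,*
$$T_{1/6}>c\,\frac B\delta\,\frac{N^{3/2}}{\log N}.$$
*Indeed, at that time at least $N/3$ players are more than $B/2$ below their equilibrium actions.*

### B. The Shared Draw and Local Stability

Two simpler results locate the source of the delay. The first shows that it is caused by independence.

**Proposition 1.**

*(a) Under Assumption 1 and the shared draw, for all $\epsilon,p\in(0,1/2]$, with probability at least $1-p$,*
$$T_\epsilon\le C\,\frac B\delta\,N\,\frac{\log(1/(\epsilon p))}{p}.$$

*(b) For $\lambda=\delta\mathbf 1$, some ToW game satisfying Assumption 1 has $T_{1/6}(\mu)\ge NB/(24\delta)$ for every $\mu\in\Lambda$.*

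The second shows that the delay is not caused by slow relaxation near the limit.

**Proposition 2.** *Suppose Assumption 1 holds and the draw is uniform private. Let $\gamma$ be the smallest real part of an eigenvalue of $Du(x_*)$. Then $\gamma>0$ almost surely, and $\mathbb E[1/\gamma]\le NB/\delta$.*

In particular, the minimal equilibrium is almost surely exponentially stable without the hypothesis on imaginary eigenvalues in [1, Assumption 2(b)].

### C. Noisy Feedback

Let $V=\delta+\max_n\lambda_n$ and $\|\eta\|_2=(\sum_t\eta(t)^2)^{1/2}$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the draw is uniform private, $\epsilon,p\in(0,1/2]$, and*
$$L\|\eta\|_2\Big(V+3\widehat M\sqrt{\log(8N/p)}\Big)\le\frac{\epsilon p\delta}{16N}.\tag{3}$$
*Then the following hold for every $T\ge0$.*

*(a) With probability at least $\mathbb P(T_\epsilon\le T)-p$, no reset occurs and $\|X(t)-x_*\|_1\le2\epsilon NB$ for all $t$ with $s_t\ge T$.*

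*(b) With probability at least $\mathbb P(T_{2\epsilon}>T)-p$, we have $\|X(t)-x_*\|_1>\epsilon NB$ for all $t$ with $s_t\le T$.*

For example, $\eta(t)=(t+t_0)^{-2/3}$ satisfies (3) for some $t_0$ polynomial in $N,L,V,\widehat M,1/\delta,1/\epsilon$ and $1/p$. Its clock reaches $T$ within $\lceil(T+t_0^{1/3})^3\rceil$ rounds. By Theorem 1, the unmodified algorithm therefore settles near the minimal equilibrium in polynomially many rounds.

## IV. CONVERGENCE ANALYSIS

### A. Analysis of the Shared Draw and of Local Stability

The following lemma is standard for cooperative systems [4].

**Lemma 1.** *For $\mu\in\Lambda$, the solution of (2) is nondecreasing, stays in $[0,x^\circ]$, and converges to a point $x_*(\mu)$ with $u(x_*(\mu))=\mu$. Every $y\in\mathcal X$ with $u(y)\ge\mu$ satisfies $y\ge x_*(\mu)$. In particular, $x_*(\mu)$ is nondecreasing in $\mu$.*

*Proof.* If $\eta L\le1$, the map $G(x)=x+\eta(\mu-u(x))$ has a nonnegative Jacobian, so it preserves order on $\mathcal X$. We have $G(0)\ge0$, and $G(y)\le y$ whenever $u(y)\ge\mu$. Hence the Euler iterates from $0$ increase and stay below every such $y$, including $x^\circ$. Letting $\eta\to0$ gives the same for (2). A bounded monotone solution converges to an equilibrium. ∎

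**Proof of Proposition 1(a).** Let $\psi(a)=\|x_*(\lambda+\delta a\mathbf 1)\|_1$ for $a\in[0,1]$, and $\psi(a)=0$ for $a<0$. Put $R_j=\psi(U)-\psi(U-2^{-j})$. Integration over $U$ gives $\mathbb ER_j\le NB2^{-j}$. The initial $\ell_1$ distance to $x_*$ is almost surely $R_0$.

Suppose the distance is at most $R_{j-1}$ at some time. Within a further time $2^jR_{j-1}/\delta$ there is an instant with $\|\dot x\|_1\le\delta2^{-j}$, and hence with $u(x)\ge\bar\lambda-\delta2^{-j}\mathbf 1$. The distance is then at most $R_j$. This follows from Lemma 1 if $U\ge2^{-j}$, and is trivial otherwise.

Each step has expected length at most $2NB/\delta$. Take $\lceil\log_2(2/(\epsilon p))\rceil$ steps, and apply Markov's inequality to the final distance and to the total time. ∎

**Proof of Proposition 2.** On each line parallel to $\mathbf 1$, the monotone map $x_*(\cdot)$ has countably many discontinuities. At an interior point of $\Lambda$, continuity along this line implies continuity, by monotonicity. So $x_*(\cdot)$ is continuous almost everywhere. By Sard's theorem, $A=Du(x_*(\mu))$ is invertible for almost every $\mu$.

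Near an interior point $\mu$ with both properties, $x_*(\cdot)$ coincides with the local inverse of $u$. Thus $A^{-1}=Dx_*(\mu)\ge0$. A matrix with nonpositive off-diagonal entries and a nonnegative inverse is a nonsingular M-matrix, so $\gamma$ is positive and is itself an eigenvalue [15, Ch. 6]. All eigenvalues of $A^{-1}$ then have positive real part, and
$$\frac1\gamma\le\operatorname{tr}A^{-1}=\sum_n\frac{\partial x_{*n}}{\partial\mu_n}.$$
The integral of the $n$th term over $\mu_n$ is at most $B$, because $x_{*n}$ is nondecreasing with values in $[0,B]$. Each term therefore has expectation at most $B/\delta$. ∎

### B. Analysis of the Uniform Private Draw

Translating a uniform law is costly at the ends of its interval, so we change coordinates. Let $f(z)=30z^2(1-z)^2$ on $[0,1]$ and $f=0$ elsewhere, and let $F$ be its distribution function. Write
$$\bar\lambda_n=\lambda_n+\delta F(Z_n),\qquad w_n=1/f(Z_n),$$
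where the $Z_n$ are independent with density $f$.

We have $w_n\ge1/2$ and $\mathbb Ew_n=1$. The bounds $f(z)\ge7.5\min(z,1-z)^2$ and $F(z)\le10z^3$ on $[0,1]$ give $\mathbb P(w_n>y)\le y^{-3/2}$. Integrating the union bound yields
$$\mathbb E\|w\|_\infty\le3N^{2/3}.\tag{4}$$

For $z\in\mathbb R^N$, let $g(z)=x_*\big(\lambda+\delta(F(z_1),\dots,F(z_N))\big)$ if $z\ge0$, and $g(z)=0$ otherwise. This map is nondecreasing with values in $[0,B]^N$, and $g(Z)=x_*$.

**Lemma 2.** *Let $\xi\in[0,\infty)^N$.*

*(a) If $\dot x_n(s)\le\delta\xi_n/(3w_n)$ for all $n$, then $x(s)\ge g(Z-\xi)$.*

*(b) For deterministic $\xi$, we have $\mathbb E\sum_nw_n\,[g_n(Z)-g_n(Z-\xi)]\le5NB\|\xi\|_2$.*

*Proof.* (a) We may assume $\xi\le Z$. Since $f(y)\ge(y/z)^2f(z)$ for $0\le y\le z\le1$, integration gives $F(Z_n)-F(Z_n-\xi_n)\ge\xi_nf(Z_n)/3$. Hence
$$u_n(x(s))=\bar\lambda_n-\dot x_n(s)\ge\lambda_n+\delta F(Z_n-\xi_n),$$
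and Lemma 1 applies.

(b) Weighting by $w_n$ makes $Z_n$ uniform and leaves the other coordinates unchanged. Translating the uniform coordinate costs at most $\xi_n$ in total variation. For the product density $\pi$ of the other coordinates, translation costs at most
$$\frac12\int|\xi_{-n}\cdot\nabla\pi|=\frac12\,\mathbb E\Big|\sum_{i\ne n}\xi_i\frac{f'(Z_i)}{f(Z_i)}\Big|\le\sqrt{10}\,\|\xi\|_2 ,$$
because the summands are independent and centered, and $\int(f')^2/f=40$. So the $n$th term has expectation at most $(1+\sqrt{10})B\|\xi\|_2$. ∎

The next lemma supplies the logarithm. A long trajectory offers many independent chances for a random translation to dominate its velocity. Let $\zeta_1,\dots,\zeta_N$ be independent of each other and of $Z$, each equal to $1$ plus a standard exponential variable.

**Lemma 3.** *Let $a:[0,\infty)\to[0,\infty)^N$ be continuous and deterministic, with $\int_0^\infty a_n\le b_n$ for all $n$. If $k>0$ and*
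$$\tau>\min\big\{\|b\|_1,\ \|b\|_1/k+ke^k\|b\|_\infty\big\},$$
*then with probability at least $1/2$ there is $s\le\tau$ such that $a(s)\le\zeta$.*

*Proof.* If $\tau>\|b\|_1$, some $s\le\tau$ has $\|a(s)\|_1\le1$, which suffices.

Otherwise, the set $\Omega=\{s\le\tau:\|a(s)\|_1\le k\}$ has measure greater than $ke^k\|b\|_\infty$. Let $I(s)=\{n:a_n(s)>1\}$. Then $|I(s)|\le k$ on $\Omega$, and each player belongs to $I(s)$ for a set of times of measure at most $\|b\|_\infty$. We can therefore choose $\lceil e^k\rceil$ times in $\Omega$ greedily so that their sets $I(s)$ are pairwise disjoint.

At these times the events $\{a(s)\le\zeta\}$ are independent. Each has probability $\prod_{n\in I(s)}e^{-(a_n(s)-1)}\ge e^{-k}$. At least one of them occurs with probability at least $1-1/e$. ∎

**Proof of Theorem 1.** Let $R(s)=\sum_nw_n(x_{*n}-x_n(s))$, and put $k=\frac18\log N$ and $h_j=2^{-j}/\sqrt N$. Define $R_0=B\|w\|_1$ and, for $j\ge1$,
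$$\Delta_j=\sum_nw_n[g_n(Z)-g_n(Z-h_j\zeta)]\ge0,\qquad R_j=2\,\mathbb E[\Delta_j\mid Z].$$
Since $\mathbb E\|\zeta\|_2\le\sqrt{5N}$, Lemma 2(b) gives
$$\mathbb ER_j\le23NB\,2^{-j}\qquad(j\ge0).\tag{5}$$
Define times that depend only on $Z$ by $v_0=0$ and $v_j=v_{j-1}+\tau_j$, where
$$\tau_j=\frac4{\delta h_j}\min\Big\{R_{j-1},\ \frac{R_{j-1}}k+ke^kB\|w\|_\infty\Big\}.$$

We claim that $R(v_j)\le R_j$ for all $j$. This is clear for $j=0$. Fix $Z$ and assume the claim for $j-1$. If $R_{j-1}=0$, there is nothing to prove. Otherwise set
$$a_n(s)=\frac{3w_n\,\dot x_n(v_{j-1}+s)}{\delta h_j}.$$
The integrals $b_n$ of these functions satisfy
$$\|b\|_1\le\frac{3R_{j-1}}{\delta h_j},\qquad\|b\|_\infty\le\frac{3B\|w\|_\infty}{\delta h_j},$$
so Lemma 3 applies with $\tau=\tau_j$. With probability at least $1/2$ over $\zeta$, Lemma 2(a) and monotonicity in time then give $x(v_j)\ge g(Z-h_j\zeta)$, and hence $R(v_j)\le\Delta_j$. Since $R(v_j)$ does not depend on $\zeta$, we get $\mathbb E[\Delta_j\mid Z]\ge R(v_j)/2$. This proves the claim.

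Take $j_*=\lceil\log_2(92/(\epsilon p))\rceil$. We have $\|x_*-x(v_{j_*})\|_1\le2R_{j_*}$. By (5) and Markov's inequality, $T_\epsilon\le v_{j_*}$ with probability at least $1-p/2$.

It remains to bound $v_{j_*}$. The first term of the minimum gives $\mathbb E\tau_j\le184N^{3/2}B/\delta$. If $\epsilon p\ge N^{-1/6}$, then $2^j\le184N^{1/6}$ for $j\le j_*$, and the second term, with (4), gives
$$\mathbb E\tau_j\le\frac B\delta\Big(\frac{184N^{3/2}}k+CkN^{35/24}\Big)\le C'\frac B\delta\,\frac{N^{3/2}}{\log N}.$$
Finally, $v_{j_*}\le2\,\mathbb Ev_{j_*}/p$ with probability at least $1-p/2$. Both assertions follow. ∎

### C. Analysis of the Hard Games

Replacing $u(x)$ by $\delta u(x/B)$, and the targets by $\delta$ times their values, multiplies time by $B/\delta$. We may thus take $B_n=\delta=\lambda_n=1$, so that targets lie in $[1,2]$.

A **threshold system** assigns to each player a function $\theta_n:2^{\mathcal N}\to[0,3]$ that is nonincreasing under inclusion and does not depend on whether $n$ belongs to its argument. Given a game and a target $\mu$, write
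$$S(s)=\{n:x_n(s;\mu)>1/2\},\qquad S_*=\{n:x_{*n}(\mu)>3/4\}.$$

**Lemma 4.** *For every threshold system and every $\kappa\in(0,1)$, there is a $C^\infty$ ToW game satisfying Assumption 1 and $L\le L_0$, with $L_0$ absolute, such that the following hold for all $\mu\in[1,2]^N$.*

*(a) For $s'\le s$,*
$$x_n(s)\le\max\{x_n(s'),\tfrac14\}+(s-s')\big(\mu_n-\theta_n(S(s))\big)_+ .$$
*In particular, $x_n(s)>1/4$ implies $\mu_n>\theta_n(S(s))$.*

*(b) If $\mu_n>\theta_n(S_*)+\kappa$, then $n\in S_*$.*

*Proof.* Let $\omega_0,\dots,\omega_N$ be independent with a fixed smooth density $\varphi$ supported in $[1/4,3/8]$. For $x\in\mathbb R^N$, define
$$\Theta_n(x)=\mathbb E\,\theta_n(\{i:x_i>\omega_0+\omega_i\}).$$
This function is nonincreasing and independent of $x_n$. It is smooth because, given $\omega_0$, it is a polynomial in the distribution function of $\varphi$ evaluated at the points $x_i-\omega_0$. Adding $h\mathbf 1$ to $x$ amounts to translating $\omega_0$, which changes $\Theta_n$ by at most $3|h|\,\|\varphi'\|_1$. By monotonicity, $\Theta_n$ is therefore $3\|\varphi'\|_1$-Lipschitz in $\|\cdot\|_\infty$.

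Fix a smooth nondecreasing function $r$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. For any $\kappa'\in[0,\kappa/2]$, set
$$u_n(x)=r(x_n)\Theta_n(x)+2r(2x_n-\tfrac32)+\frac\kappa2x_n\Big(1-\frac1N\sum_{i\ne n}x_i\Big)+\kappa'x_n .$$
This is a ToW game, and the third term makes its cross derivatives strictly negative. Its Lipschitz constant is bounded absolutely, and $u(\frac78\mathbf 1)\ge2\cdot\mathbf 1$.

If $x_n\ge1/4$, then $u_n(x)\ge\theta_n(\{i:x_i>1/2\})$. Since $S(s)$ grows with $s$, integrating (2) gives (a). If $x_n\le3/4$, then $u_n(x)\le\theta_n(\{i:x_i>3/4\})+\kappa$. Applying this at $x_*(\mu)$ gives (b). ∎

The parameter $\kappa'$ lets these games satisfy [1, Assumption 2(b)] as well. For each $x$, only finitely many values of $\kappa'$ put an eigenvalue of $Du(x)$ on the imaginary axis. By Fubini's theorem, for almost every $\kappa'$ the set of such $x$ is null, and so is its image under $u$.

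For a deterministic target $\mu$ and $\kappa\le1/2$, the constant thresholds $\theta_n=\mu_n-2\kappa$ give $T_{1/6}\ge1/(8\kappa)$. This is the first row of the table in Section I.

**Proof of Proposition 1(b).** Let $\theta_n(S)=0$ if $n=1$ or $n-1\in S$, and $\theta_n(S)=3$ otherwise. Lemma 4(b) gives $S_*=\mathcal N$. By Lemma 4(a), player $n>1$ stays at or below $1/4$ until player $n-1$ passes $1/2$. Speeds are at most $2$, so each player adds a delay of at least $1/8$. At time $\lfloor N/2\rfloor/8\ge N/24$, at least half of the players are therefore still at or below $1/4$. ∎

For Theorem 2 we slow each link of this chain by a factor of order $\sqrt N$. A common threshold descends in small steps. At each step, the players whose targets lie just above it can advance, but only very slowly. We release them in batches of order $\log N$, and each batch must wait for the previous one.

**The construction.** Fix a private draw and let $N$ be large. Set
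$$K=\lfloor10^{-6}\sqrt N\rfloor,\quad m=4K,\quad d=\frac1{80m},\quad\nu=24\log N,\quad H=\Big\lfloor\frac{dN}{4e^9\nu}\Big\rfloor,\quad J=KH.$$
Players $1,\dots,J$ are *gates*. The other $N'=N-J\ge0.9N$ players are *workers*.

Give worker $i$ the *score* $\sigma_i=\bar\lambda_i+o_i$. The deterministic offsets $o_i\in[0,1/2]$ are chosen so that the laws of different scores have no common atom, which is possible because each law has countably many atoms. The function $\Psi(y)=\frac1{N'}\sum_i\mathbb P(\sigma_i>y)$ then has jumps of size at most $1/N'$. For $k=0,\dots,K$, define
$$p_k=\frac14+\frac km,\qquad\vartheta_k=\min\{y:\Psi(y)\le p_k\},\qquad W_k=\{i:\sigma_i>\vartheta_k\},\qquad q_k=\frac{|W_k|}{N'}.$$
We have $|\Psi(\vartheta_k)-p_k|\le1/N'$ and $\frac52\ge\vartheta_0>\dots>\vartheta_K\ge1$.

There are $J$ *stages*, and stage $j$ belongs to *epoch* $k(j)=\lfloor(j-1)/H\rfloor$. Each stage has a fixed list of sets of workers, called *teams*, which are counted with multiplicity. Stage $j$ is *open in* $S$ if $S$ contains gates $1,\dots,j-1$. Thus stage 1 is always open. The thresholds are as follows.

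- For gate $j$, let $\theta_j(S)=0$ if stage $j$ is open in $S$ and at least $2\nu$ of its teams are contained in $S$. Otherwise let $\theta_j(S)=3$.
- For worker $i$, let $\theta_i(S)=0$ if $S$ contains all gates. Otherwise let $\theta_i(S)=\ell_i(S)-o_i$, where the *level* $\ell_i(S)$ is the least of these numbers:
  1. $\vartheta_{k(j)}$, for each stage $j$ open in $S$;
  2. $\vartheta_{k(j)+1}$, for each stage $j$ open in $S$ that has a team $Q$ with $i\in Q\subseteq S\cup\{i\}$.

This is a threshold system. For a stage $j$ in epoch $k$, let $V_j$ be the union of $W_k$ with all teams that belong to earlier stages of epoch $k$ and are contained in $W_{k+1}$. We will see that only workers in $V_j$ can pass $1/4$ before stage $j$ opens.

**Lemma 5.** *For large $N$, the teams and $\kappa$ can be chosen so that, with probability at least $0.99$ over the targets, all of the following hold.*

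*(a) $|q_k-p_k|\le d$ for every $k$.*

*(b) No score lies in any interval $(\vartheta_k,\vartheta_k+\kappa]$.*

*(c) Every stage of each epoch $k$ has at least $2\nu$ teams $Q\subseteq W_{k+1}$ with $|Q\setminus W_k|\le1$.*

*(d) Every stage $j$ has fewer than $2\nu$ teams contained in $V_j$.*

*Proof.* Symmetrization with independent signs $\varepsilon_i$, followed by Doob's $L^2$ inequality, gives
$$\mathbb E\sup_y\Big|\frac{|\{i:\sigma_i>y\}|}{N'}-\Psi(y)\Big|\le\frac2{N'}\,\mathbb E\max_{l\le N'}\Big|\sum_{i\le l}\varepsilon_i\Big|\le\frac4{\sqrt{N'}}.$$
Since $1/N'\le d/2$, property (a) fails with probability at most $8/(d\sqrt{N'})<0.003$. Choose $\kappa$ so small that (b) fails with probability at most $0.001$.

Give each stage of epoch $k$ exactly $\lceil\nu p_k^{-m}\rceil$ independent random teams. Each team is the set of entries of a uniformly random $m$-tuple of workers. Condition on targets that satisfy (a), and recall that $p_k\in[1/4,1/2]$.

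*Property (c).* A tuple qualifies if all its entries lie in $W_k$, or if exactly one lies in $W_{k+1}\setminus W_k$ and the others lie in $W_k$. For $k<K$ we have
$$q_k\ge p_k\Big(1-\frac1{20m}\Big),\qquad q_k\le\frac12,\qquad m(q_{k+1}-q_k)\ge\frac{39}{40}.$$
The probability of qualifying is therefore at least
$$q_k^m\Big(1+\frac{m(q_{k+1}-q_k)}{q_k}\Big)\ge0.95\cdot2.95\,p_k^m\ge2.8\,p_k^m .$$
The number of such tuples in a stage is binomial with mean at least $2.8\nu$. By the Chernoff bound, it is below $2\nu$ with probability at most $e^{-\nu/12}=N^{-2}$.

*Property (d).* Give a tuple weight zero unless all its entries lie in $W_{k+1}$. In that case, its weight is the number of its entries outside $W_k$. Let $Y_k$ be the total weight of the tuples of epoch $k$, so that $|V_j\setminus W_k|\le Y_k$ throughout the epoch. A single tuple satisfies
$$\mathbb E\,2^{\text{weight}}\le1+(2q_{k+1}-q_k)^m\le1+e^{8.15}p_k^m .$$
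Hence $\mathbb E\,2^{Y_k}\le\exp(e^9H\nu)\le e^{dN/4}$, and $\mathbb P(Y_k>dN')\le e^{-dN/3}$.

The teams of stage $j$ are independent of $V_j$. Given any $V_j$ with $|V_j\setminus W_k|\le dN'$, the number of them contained in $V_j$ is binomial with mean at most
$$\lceil\nu p_k^{-m}\rceil(p_k+2d)^m\le(\nu+1)e^{0.1}\le1.2\nu .$$
By the Chernoff bound, it reaches $2\nu$ with probability at most $N^{-2}$.

Thus (c) or (d) fails with conditional probability at most $2J/N^2+Ke^{-dN/3}$. This tends to zero, uniformly in the law of the targets. Averaging over the teams gives a deterministic choice with the stated property. ∎

**Proof of Theorem 2.** Take the teams and $\kappa$ from Lemma 5, and the game from Lemma 4. Fix targets that satisfy Lemma 5(a)–(d).

*Every player eventually passes $3/4$.* Suppose that stage $j$, in epoch $k$, is open in $S_*$. The first level rule, Lemma 5(b) and Lemma 4(b) give $W_k\subseteq S_*$. Each team in Lemma 5(c) has at most one member outside $W_k$. That member lies in $W_{k+1}$, so the second level rule puts it in $S_*$ in the same way. Hence $\theta_j(S_*)=0$, and gate $j$ is in $S_*$. By induction, all gates are in $S_*$. Every worker then has threshold zero, so $S_*=\mathcal N$.

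*Every stage is slow.* Let $v_0=0$, and let $v_j<\infty$ be the last time at which gate $j$ has action $1/2$. Fix $j$ and put $k=k(j)$. By Lemma 4(a), $\theta_j(S(v_j))<2$, so this threshold is zero. Thus $v_{j-1}<v_j$, and at least $2\nu$ teams of stage $j$ lie in $S(v_j)$. By Lemma 5(d), there is a worker
$$i\in S(v_j)\setminus V_j .$$
In particular, $\sigma_i\le\vartheta_k$.

We claim that $x_i(v_{j-1})\le1/4$. This is clear for $j=1$. For $j>1$, put $S=S(v_{j-1})$. Gate $j-1$ is not in $S$, so only stages before $j$ are open, and every level is at least $\vartheta_{k+1}$. By Lemma 4(a), every worker whose action exceeds $1/4$ at this time lies in $W_{k+1}$.

If $i$ were such a worker, Lemma 4(a) would give $\ell_i(S)<\sigma_i\le\vartheta_k$. A level below $\vartheta_k$ can come only from the second rule, applied to an earlier stage of epoch $k$. That stage would have a team $Q$ with $i\in Q\subseteq S\cup\{i\}$. Then $Q\subseteq W_{k+1}$, so $i\in V_j$. This contradiction proves the claim.

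Gate $j$ is not in $S(v_j)$, so $\ell_i(S(v_j))\ge\vartheta_{k+1}$. Lemma 4(a) now yields
$$\frac12<x_i(v_j)\le\frac14+(v_j-v_{j-1})(\vartheta_k-\vartheta_{k+1}).$$
Summing over the stages, and using the Cauchy–Schwarz inequality with $\vartheta_0-\vartheta_K\le3/2$, we obtain
$$v_J\ge\frac H4\sum_{k=0}^{K-1}\frac1{\vartheta_k-\vartheta_{k+1}}\ge\frac{HK^2}6\ge c\,\frac{N^{3/2}}{\log N}.$$

*Many players are still far away.* At time $v_J$, every level is at least $\vartheta_K$. By Lemma 4(a), the workers outside $W_K$ have actions at most $1/4$. There are at least $(\frac12-d)N'\ge N/3$ of them, and their equilibrium actions exceed $3/4$. ∎

### D. Analysis of the Noisy Iterates

We trap the iterates, for all time, between two solutions of (2) with nearby targets.

**Proof of Theorem 3.** Put
$$\beta=\frac{\epsilon p\delta}{16N},\qquad\rho=\widehat M\|\eta\|_2\sqrt{2\log(8N/p)},\qquad\Sigma(t)=\sum_{i<t}\eta(i)M(i).$$
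Condition (3) gives $2L\rho+LV\eta(t)\le\beta$ and $L\eta(t)\le1$. Assumption 1 implies $L\ge\delta/B$, so $2\rho\le\epsilon B/2$.

Let $\mu^\pm=\bar\lambda\pm\beta\mathbf 1$ and $\Lambda'=[\lambda+2\beta\mathbf 1,\lambda+(\delta-2\beta)\mathbf 1]$. We discard three events, each of probability at most $p/4$.

1. The event $\sup_t\|\Sigma(t)\|_\infty>\rho$, by the maximal Azuma–Hoeffding inequality.
2. The event $\bar\lambda\notin\Lambda'$, which has probability at most $4N\beta/\delta$.
3. The event that $\bar\lambda\in\Lambda'$ and $\Gamma:=\|x_*(\mu^+)\|_1-\|x_*(\mu^-)\|_1>\epsilon NB/2$.

For the third, the set $(\Lambda'+\beta\mathbf 1)\setminus(\Lambda'-\beta\mathbf 1)$ has volume at most $2N\beta\delta^{N-1}$. Hence $\mathbb E[\Gamma;\,\bar\lambda\in\Lambda']\le2N^2B\beta/\delta$, and Markov's inequality applies because $\Gamma\ge0$.

Work outside these events, and write $x^\pm(s)=x(s;\mu^\pm)$. We need three estimates. First, $x_*(\mu^+)\le x^\circ$, and raising the other players' actions lowers $u_n$. So
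$$\beta\le u_n(x^\circ)-u_n(x_*(\mu^+))\le L\,\big(x_n^\circ-x_{*n}(\mu^+)\big),$$
which gives
$$x^+(s)+2\rho\mathbf 1\le x^\circ\qquad(s\ge0).\tag{6}$$

Second, since $0\le\dot x^\pm\le V\mathbf 1$, an Euler step of length $\eta$ along $x^\pm$ has error at most $LV\eta^2$ in each coordinate.

Third, if $y,z\in\mathcal X$, $b\in[0,2\rho]^N$ and $y\le z+b$, then for $\eta L\le1$,
$$y-\eta u(y)\le z-\eta u(z)+b+2\eta L\rho\mathbf 1 .\tag{7}$$
To see this, apply the order-preserving map $x\mapsto x-\eta u(x)$ to $y\le\Pi(z+b)$, and use the Lipschitz bound.

We now prove by induction that no reset occurs and that
$$x^-(s_t)-\rho\mathbf 1\le X(t)+\Sigma(t)\le x^+(s_t)+\rho\mathbf 1 .\tag{8}$$
This holds at $t=0$. Let $\widetilde X$ be the update (1) before projection, and write $\eta=\eta(t)$. Applying (7) with $y=X(t)$, $z=x^+(s_t)$ and $b=\rho\mathbf 1-\Sigma(t)$ gives
$$\widetilde X+\Sigma(t+1)\le x^+(s_{t+1})+\rho\mathbf 1+\eta(2L\rho+LV\eta-\beta)\mathbf 1\le x^+(s_{t+1})+\rho\mathbf 1 .$$
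Applying (7) with $y=x^-(s_t)$, $z=X(t)$ and $b=\rho\mathbf 1+\Sigma(t)$ gives the lower bound in the same way.

By (6), $\widetilde X\le x^\circ$. So there is no reset, and the projection only raises negative coordinates to zero. This preserves both bounds, because $x^+(s_{t+1})+\rho\mathbf 1-\Sigma(t+1)\ge0$. Thus (8) holds for all $t$.

If $T_\epsilon(\mu^-)\le T\le s_t$, then (8) and $x^-(s_t)\le x_*\le x_*(\mu^+)$ give
$$\|X(t)-x_*\|_1\le\|x_*(\mu^+)-x^-(s_t)\|_1+2\rho N\le\Gamma+\epsilon NB+2\rho N\le2\epsilon NB .$$
If $s_t\le T<T_{2\epsilon}(\mu^+)$, then
$$\|X(t)-x_*\|_1\ge\|x_*(\mu^+)-x^+(s_t)\|_1-\Gamma-2\rho N>\epsilon NB .$$

Finally, translation invariance of Lebesgue measure gives $\mathbb P(\bar\lambda\in\Lambda',\ \mu^\pm\in A)\le\mathbb P(\bar\lambda\in A)$ for every measurable $A\subseteq\Lambda$. Taking $A=\{T_\epsilon>T\}$ proves (a), and taking $A=\{T_{2\epsilon}\le T\}$ proves (b). ∎

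## V. CONCLUSIONS

The random choice of targets in Tug-of-Peace guarantees a settling time that does not depend on the reward functions. At fixed accuracy and confidence, its worst-case order is $N^{3/2}/\log N$, and the uniform draw of [1] is optimal among all independent draws up to a constant. Sharing one random number before play improves the worst case by a factor of order $\sqrt N/\log N$.

The lower bound is asymptotic, with a very small constant, and its games use $e^{\Theta(\sqrt N)}$ teams. It concerns the ToP dynamics and does not exclude faster update rules. We do not know whether games with short descriptions can be equally slow. The exact joint dependence on $N$ and $\epsilon$ as $\epsilon\to0$ also remains open.
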